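# Monte Carlo Algorithms That Are Optimal for Every Integrand in a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Hickernell, Jiang, Liu and Owen gave an adaptive Monte Carlo algorithm that meets an absolute error tolerance with probability $1-\alpha$ whenever the kurtosis of the integrand obeys a known bound. We give an algorithm with the same guarantee on any cone $\|f-\mu\|_q\le K\|f-\mu\|_p$, where $1\le p<q<\infty$. For each integrand, we compare its expected cost with that of the best guaranteed algorithm based on i.i.d. function values, even one tailored to that integrand. The ratio is bounded for $\alpha\le1/4$, and it tends to one as $\alpha\to0$. Both statements are uniform over the whole cone and over all tolerances. The least cost is identified, with its sharp constant.

## 1 Introduction

An automatic Monte Carlo algorithm must decide from its own samples when to stop. Hickernell et al. (manuscript, Theorem 1) showed that a bound on the kurtosis lets it do so with a rigorous error guarantee. How many samples does such a guarantee require? The worst-case cost is infinite, because the integrand may be arbitrarily large. The natural standard is therefore the least cost that any guaranteed algorithm can have for the integrand at hand.

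This article shows that one algorithm meets that standard for all integrands at once. Theorem 1 gives the algorithm and its guarantee, on cones that include the bounded kurtosis class and classes with infinite variance. Theorem 2 shows that its cost is always within a constant factor of the least possible. Theorem 4, the main result, shows that

$$\lim_{\alpha\to0}\ \sup_{f,\ \varepsilon>0}\ \frac{\text{expected cost of this algorithm for } f}{\text{least expected cost of any guaranteed algorithm for } f}=1 .$$

For algorithms based on i.i.d. samples and $q<\infty$, this answers a question of Kunsch et al. (2019).

## 2 Simple (I.I.D.) Monte Carlo on Cones

### 2.1 The Integration Problem and Its Least Cost

The goal is to compute $\mu=\int f(\boldsymbol x)\rho(\boldsymbol x)\,\mathrm d\boldsymbol x$ from the values $Y_i=f(\boldsymbol X_i)$, where the $\boldsymbol X_i$ are i.i.d. with density $\rho$. Only the distribution $P$ of $Y_i$ matters. Write $\mu(P)$ for its mean and $M_a(P)=E_P|Y-\mu(P)|^a$. Fix $1\le p<q<\infty$ and $\kappa>1$, and define

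$$B(P)=(\kappa M_p(P))^{1/p},\qquad \Delta(P)=\frac{B(P)^q}{\kappa}-M_q(P),\qquad \mathscr F=\{P:M_q(P)<\infty,\ \Delta(P)\ge0\}.$$

Thus $\mathscr F$ is the cone $\|f-\mu\|_q\le K\|f-\mu\|_p$ with $K=\kappa^{1/p-1/q}$. For $(p,q)=(2,4)$ it consists of the point masses and the distributions with kurtosis at most $\kappa$.

An algorithm reads $Y_1,Y_2,\ldots$, may use independent random numbers, stops after $N$ values, and returns $\hat\mu$. It is *guaranteed* if, for every $P\in\mathscr F$, it stops almost surely and

$$\operatorname{Prob}[|\hat\mu-\mu(P)|\le\varepsilon]\ge1-\alpha. \tag{1}$$

The least cost for a given $P$ is

$$\operatorname{opt}(P,\varepsilon,\alpha)=\inf\{E_PN:\text{the algorithm is guaranteed}\}.$$

The algorithm in this infimum may be designed with full knowledge of $P$. Throughout, $L=\log(1/\alpha)$, and $c,C$ denote positive constants that may change from line to line.

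### 2.2 Earlier Guarantees and What They Leave Open

The algorithm of Hickernell et al. (manuscript; 2013) inflates a variance estimate taken from a pilot sample, whose size grows like $\kappa/\alpha$. Kunsch et al. (2019) introduced the cones above and used medians of means to obtain

$$E_PN\le C_q\,\kappa\left[1+(M_1(P)/\varepsilon)^{\max(2,\,q/(q-1))}\right]L. \tag{2}$$

They note that for $q>2$ the factor $\kappa$ can be removed from the scale-dependent term by estimating the variance. Their lower bounds consist of a fixed cost of order $\kappa L$ and worst-case bounds over balls. In their Outlook they ask whether an algorithm can be nearly optimal for each particular input.

Sharp constants are known in related problems with a *known* moment bound. Agrawal et al. (2020, 2021) obtain them for best-arm identification, and Deep et al. (2025) for confidence intervals with a fixed sample size. Like those papers, we use empirical likelihood (Owen, 1988) and express the constant through a Kullback–Leibler projection. Those limits are taken with the distribution held fixed. Two further difficulties arise here:

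i) the cone is neither bounded nor convex, and

ii) the result must hold uniformly as $\varepsilon\to0$, including on the boundary of the cone.

### 2.3 Two Measures of Difficulty, with Examples

The first measure is explicit. Let $\psi(y)=y^2$ for $|y|\le1$ and $\psi(y)=|y|^q$ otherwise. For $P\in\mathscr F$, define

$$\Psi_P(x)=\frac{\Delta(P)}{x^q}+E_P\,\psi\!\left(\frac{Y-\mu(P)}{x}\right),\qquad T(P,\varepsilon)=\min\{t\ge\kappa:\ t\,\Psi_P(t\varepsilon)\le1\}. \tag{3}$$

With $q_-=\min(q,2)$ and $q_+=\max(q,2)$,

$$\lambda^{-q_+}\Psi_P(x)\le\Psi_P(\lambda x)\le\lambda^{-q_-}\Psi_P(x),\qquad\lambda\ge1. \tag{4}$$

In particular, $t\Psi_P(t\varepsilon)$ is strictly decreasing in $t$ unless $P$ is a point mass.

The second measure is exact. Let $\mathrm{KL}(P\|Q)=E_P\log(\mathrm dP/\mathrm dQ)$. For any distribution $P$, an *$r$-pair* for $(P,\varepsilon)$ consists of $Q^1,Q^2\in\mathscr F$ with

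$$\mu(Q^2)-\mu(Q^1)>2\varepsilon,\qquad \mathrm{KL}(P\|Q^i)\le r,\quad i=1,2.$$

Let $D(P,\varepsilon)$ be the infimum of the $r$ for which an $r$-pair exists. The least cost turns out to be of order $TL$, and asymptotic to $L/D$.

If $q\ge2$, then $\psi(y)=\max(y^2,|y|^q)$, so

$$T\asymp\kappa+\left(K\|f-\mu\|_p/\varepsilon\right)^{q/(q-1)}+\sigma^2/\varepsilon^2,\qquad\sigma^2=M_2(P).$$

For bounded kurtosis this is of order $\kappa+\sigma^2/\varepsilon^2$.

If $q<2$, the position of $f$ in the cone matters. Fix a bounded, nonconstant $f$ and let $\varepsilon\to0$. Then $T\asymp\varepsilon^{-q/(q-1)}$ if $\Delta>0$, but $T\asymp\varepsilon^{-2}$ if $\Delta=0$. So (2) can exceed the least cost by a power of $1/\varepsilon$.

For a constant integrand and bounded kurtosis, $e^{-D}$ is the largest atom of a nondegenerate member of $\mathscr F$. Apply Cantelli's inequality to a standardized variable and to its square. An atom at $z$ then has mass at most $1/(1+\max\{z^2,(1-z^2)^2/(\kappa-1)\})$. A two-point distribution attains the maximum of this bound, so

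$$D=-\log\left(\tfrac12+\tfrac12\sqrt{(\kappa-1)/(\kappa+3)}\right).$$

## 3 Simple (I.I.D.) Monte Carlo with a Guarantee at Nearly the Least Cost

### 3.1 Meeting the Error Tolerance

The algorithm keeps every distribution in the cone that fits the data, and stops when their means nearly agree. It examines the data many times, so $\alpha$ must be divided among the examinations. A division fixed in advance makes the threshold grow with the sample size, which spoils uniformity in $\varepsilon$. Instead, each candidate $Q$ has its own division, concentrated near the sample sizes $\kappa$ and $T(Q,\varepsilon)$.

Let $\hat P_n$ be the empirical distribution of $Y_1,\ldots,Y_n$.

**Theorem 1.** *Let the following be given:*

- *cone parameters $1\le p<q<\infty$ and $\kappa>1$,*
- *an error tolerance $\varepsilon>0$, and*
- *an uncertainty $\alpha\in(0,1)$.*

*Put $\eta=1/(12+L)$, $t_j=\kappa e^{j\eta}$ and $n_j=\lceil t_j\rceil$. For $Q\in\mathscr F$, let*

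$$w_j(Q)=\max\left\{\frac{\kappa}{t_j},\ \min\left(\frac{t_j}{T(Q,\varepsilon)},\frac{T(Q,\varepsilon)}{t_j}\right)\right\},\qquad \beta_j(Q)=\frac1{1-6\eta}\log\frac{4}{\alpha\eta^9w_j(Q)}.$$

*For $j=0,1,\ldots$, do the following.*

*a) Extend the sample to size $n_j$. Let $\mathscr R_j$ be the set of finitely supported $Q\in\mathscr F$ with $n_j\mathrm{KL}(\hat P_{n_j}\|Q)<\beta_j(Q)$.*

*b) If the means of the members of $\mathscr R_j$ differ by at most $2\varepsilon$, stop and return the midpoint of their range. If $\mathscr R_j$ is empty, stop and return the sample mean.*

*This algorithm is guaranteed.*

*Proof.* The events involved are built from projections of Borel sets, so they are universally measurable. Fix $P\in\mathscr F$, with mean $\mu$ and $T=T(P,\varepsilon)$. Call a finitely supported $P'$ a *twin* of $P$ if it gives the same expectations as $P$ to

$$y,\qquad|y-\mu|^p,\qquad|y-\mu|^q,\qquad\psi((y-\mu)/(T\varepsilon)).$$

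A twin has the same $\mu$, $B$, $\Delta$ and $\Psi(T\varepsilon)$ as $P$. Hence it lies in $\mathscr F$ and, by the monotonicity noted after (4), has $T(P',\varepsilon)=T$. So $\beta_j(P')=\beta_j(P)$.

By Lemma 5 with $d=4$, the probability that $\mathscr R_j$ contains no twin is at most $\alpha\eta w_j(P)/4$. Summing three geometric series gives

$$\sum_jw_j(P)\le\frac3{1-e^{-\eta}}\le\frac4\eta.$$

With probability at least $1-\alpha$, therefore, every $\mathscr R_j$ contains a distribution with mean $\mu$. The algorithm stops almost surely by (7) below, and (1) follows. □

### 3.2 Cost for Each Integrand

From now on, $N$ is the sample size of this algorithm. The constants in the following derivation depend only on $p$ and $q$. Let $H$ be the Hellinger distance defined in Section 6, and let $c_1,c_2,\zeta$ be as in Corollary 7. Put

$$T=T(P,\varepsilon),\qquad z=t_j/T,\qquad c_3=c_2/4,\qquad \bar\beta=\frac1{1-6\eta}\log\frac4{\alpha\eta^9}.$$

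Then $\bar\beta\le C(1+L)$, and $\bar\beta/L\to1$ as $\alpha\to0$.

Let $\mathcal E_j$ be the event that some twin $P'$ has $\mathrm{KL}(\hat P_{n_j}\|P')<c_3/T$. Lemma 5, with its parameter equal to $1/12$, shows that $\mathcal E_j$ fails with probability at most $12^8e^{-c_3z/2}$.

Suppose that $\mathcal E_j$ holds and $z\ge1$. Take $Q\in\mathscr R_j$ and put $k=T\,\mathrm{KL}(\hat P_{n_j}\|Q)$, so that $zk\le\bar\beta+2\log(1/w_j(Q))$. The first entry of $w_j$ gives

$$\kappa\,\mathrm{KL}(\hat P_{n_j}\|Q)\le\frac{\bar\beta+2\log(t_j/\kappa)}{t_j/\kappa}. \tag{5}$$

Whenever the right side of (5) is at most $c_3$,

$$H^2(P',Q)\le2(k+c_3)/T\le c_1/\kappa.$$

Corollary 7b) and the second entry of $w_j$ then give $1/w_j(Q)\le Cz(1+k)^\zeta$. Hence

$$(z-2\zeta)k\le\bar\beta+2\log z+C. \tag{6}$$

Now let $z\ge C(1+L)$ with $C$ large. Since $t_j/\kappa\ge z$, the right side of (5) is at most $c_3$, and (6) gives $k\le c_3$. By Corollary 7a), every member of $\mathscr R_j$ has mean within $\varepsilon$ of $\mu(P)$, so $N\le n_j$.

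For $u\ge2\kappa$, the last $j$ with $n_j\le u$ has $t_j\ge u/4$. Therefore

$$\operatorname{Prob}[N>u]\le Ce^{-cu/T}\qquad\text{for all }u\ge CT(1+L). \tag{7}$$

**Theorem 2.** *For all $P\in\mathscr F$, $\varepsilon>0$ and $\alpha\le1/4$,*

$$c\,T(P,\varepsilon)L\le\operatorname{opt}(P,\varepsilon,\alpha)\le E_PN\le C\,T(P,\varepsilon)L,$$

*and*

$$c\,T(P,\varepsilon)\le1/D(P,\varepsilon)\le C\,T(P,\varepsilon). \tag{8}$$

*Here $C$ depends only on $p$ and $q$. The constant $c$ depends only on $p$, $q$ and $\min(\kappa,2)$, except that it may depend on $\kappa$ when $p=1$ and $q<2$.*

*Proof.* The upper bounds follow from (7) and Corollary 7a).

Lemma 9 supplies $Q\in\mathscr F$ with $|\mu(Q)-\mu(P)|>2\varepsilon$ and $\mathrm{KL}(P\|Q)\le1/(cT)$. Pairing $Q$ with $P$ completes (8). For any guaranteed algorithm, the event $|\hat\mu-\mu(P)|\le\varepsilon$ has probability at least $1-\alpha$ under $P$ and at most $\alpha$ under $Q$. Wald's identity and the data processing inequality give the bound of Wald (1945),

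$$\operatorname{opt}(P,\varepsilon,\alpha)\,\mathrm{KL}(P\|Q)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac L4.\qquad\square$$

## 4 Simple Monte Carlo Attaining the Sharp Constant

In this section the cone is fixed, and constants may depend on $p$, $q$ and $\kappa$.

### 4.1 A Sharp Lower Bound

Call a pair *$c$-dominating* if $Q^i\ge cP$ as measures for $i=1,2$. This condition makes the classical argument with two alternatives (compare Hoeffding, 1960) uniform in $P$.

Suppose that $(P,\varepsilon)$ has a $c$-dominating $r$-pair. Let $h_i\ge c$ be the density of the part of $Q^i$ that is absolutely continuous with respect to $P$. Then

$$E_P\log^2h_i\le C_c\,E_P[h_i-1-\log h_i]\le C_cr.$$

Let $0<\gamma<1/2$ and $n=\lfloor(1-2\gamma)L/r\rfloor$. By Chebyshev's inequality,

$$\prod_{l\le n}h_i(Y_l)\ge e^{-(1+\gamma)nr}\ge\alpha^{1-\gamma}$$

outside an event of $P$-probability at most $C_c/(\gamma^2nr)$.

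Under $Q^i$, a guaranteed algorithm stops by time $n$ with $|\hat\mu-\mu(Q^i)|>\varepsilon$ with probability at most $\alpha$. Under $P$ this event therefore has probability at most $\alpha^\gamma+C_c/(\gamma^2nr)$. Every output misses one of the two means by more than $\varepsilon$. Thus, for $n\ge1$,

$$\operatorname{opt}(P,\varepsilon,\alpha)\ge n\left(1-2\alpha^\gamma-\frac{2C_c}{\gamma^2nr}\right). \tag{9}$$

### 4.2 Small Error Tolerances

Compactness will handle tolerances that are not small compared with the integrand. For the others, normalize so that $\mu(P)=0$ and $M_p(P)=1$, and write $T=T(P,\varepsilon)$ and $D=D(P,\varepsilon)$. By (16), $T\ge c/\varepsilon$, so $D\to0$ uniformly as $\varepsilon\to0$. Lemma 6 with $x=T\varepsilon$ shows that, for $Q\in\mathscr F$,

$$H^2(P,Q)=O(D)\quad\Longrightarrow\quad\mu(Q)=O(\varepsilon),\quad B(Q)=O(1). \tag{10}$$

The same holds with a twin in place of $P$.

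For $a\in\{p,q\}$, let $\Phi^a_W(m)=E_W|Y-m|^a$. Given $\gamma>0$, the *grid* consists of the points $l\gamma\varepsilon$ with $l\in\mathbb Z$ and $|l|\le\gamma^{-2}$. Let $Z(y)$ be the vector with components $y$ and $|y-m|^a-\Phi_P^a(m)$, for $m$ in the grid and $a\in\{p,q\}$. Its dimension depends only on $\gamma$. Let $\mathscr K(r)$ be the closure of $\{E_QZ:\mathrm{KL}(P\|Q)\le r\}$, which is convex and contains $0$.

Lemma 11 will show that distributions near $\hat P_n$ have moment vectors in $\mathscr K(r)$ after shrinkage by $1-\gamma$. Shrinkage narrows the gap between the means and may violate the cone condition. The next result repairs both defects.

**Proposition 3.** *Fix $C_0$. Let $\gamma$ be sufficiently small, and then let $\varepsilon$ be sufficiently small, uniformly in $P$. Let $D/2\le r\le2D$. Suppose that $Q^1,Q^2\in\mathscr F$ satisfy*

$$\mu(Q^2)-\mu(Q^1)>2\varepsilon,\quad|\mu(Q^i)|\le C_0\varepsilon,\quad B(Q^i)\le C_0,\quad(1-\gamma)E_{Q^i}Z\in\mathscr K(r).$$

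*Then $(P,\varepsilon)$ has a $(\gamma/2)$-dominating $(1+C_*\gamma)r$-pair, where $C_*$ depends only on the cone and $C_0$.*

*Proof.* No constant below depends on $\gamma$.

*Step 1: distributions near $P$.* For $i=1,2$, put $\bar Q^i=(1-\gamma)Q^i+\gamma P$. Choose $R^i$ with $\mathrm{KL}(P\|R^i)\le r$ such that each component of $E_{R^i}Z$ is within $\gamma\varepsilon^2$ of that of $E_{\bar Q^i}Z$.

By (4) and (8), $D(P,(C_0+2)\varepsilon)\le Cr$. So some $R^3\in\mathscr F$ has $\mathrm{KL}(P\|R^3)\le Cr$ and $|\mu(R^3)|>(C_0+2)\varepsilon$. After a reflection if necessary, this mean is positive, and then $\mu(R^3)\ge\mu(R^2)+\varepsilon$. All three $R^i$ have mean $O(\varepsilon)$ and bounded $q$th moment; for $R^3$ use (10).

Define

$$v=\max\left\{\sqrt r,\ \max_{i\le3}\int(1+|y|^q)\,\mathrm d|R^i-P|\right\},\qquad\xi=(\sqrt r/v)^{1-p/q}.$$

The mass of $|R^i-P|$ is $O(\sqrt r)$, so Hölder's inequality gives

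$$\int(1+|y|^p)\,\mathrm d|R^i-P|\le C\xi v. \tag{11}$$

Since $\mu(R^3)\ge\varepsilon$, we have $\varepsilon\le v\le C$ and $\varepsilon\le C\xi v$. Also $\sqrt r\le\xi v$, and $\xi v\to0$ as $\varepsilon\to0$.

*Step 2: $\Delta$ is nearly concave.* Choose $I=[-C\varepsilon,C\varepsilon]$ to contain the means of the $Q^i$ and $R^i$, and of every member of $\mathscr F$ obeying the divergence bounds of Step 1. Let $s_a$ be the right derivative of $\Phi^a_P$ at $0$. Let $\omega$ be $v$ plus the oscillations on $2I$ of the right derivatives of $\Phi_P^p$ and $\Phi_P^q$. Splitting the expectation at $|Y|=\delta$ shows that, for fixed $\delta\in(0,1)$ and small $\varepsilon$,

$$\omega\le C,\qquad\omega\le v+CP([-\delta,\delta])+C\varepsilon/\delta. \tag{12}$$

Call $W$ *regular* if $\mu(W)\in I$, $M_p(W)=1+O(\xi v)$, and the slopes of $\Phi_W^a$ on $I$ are $s_a+O(\omega)$ for $a=p,q$. By (11) and the definition of $v$, the distributions $P,R^1,R^2,R^3$ are regular, and their slope estimates hold on $2I$.

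The grid extends beyond $2I$, and on the grid

$$(1-\gamma)\Phi^a_{Q^i}=\Phi^a_{R^i}-\gamma\Phi^a_P+O(\gamma\varepsilon^2).$$

So the difference quotients of $\Phi^a_{Q^i}$ between neighboring grid points in $2I$ are $s_a+O(\omega)$. By convexity they enclose its slopes on $I$. The value at $0$ gives $M_p(Q^i)=1+O(\xi v)$. Thus $Q^1$ and $Q^2$ are regular too.

Let $W=\sum_l\lambda_lW_l$ be a mixture of regular distributions. Expand each $\Phi^a_{W_l}(\mu(W))$ about $\mu(W_l)$. The terms containing $s_a$ cancel, leaving

$$M_a(W)=\sum_l\lambda_lM_a(W_l)+O((1-\lambda_1)\varepsilon\omega).$$

The function $M\mapsto M^{q/p}$ has bounded second derivative near $1$. With $\Omega=\varepsilon\omega+(\xi v)^2$, it follows that

$$\Delta(W)\ge\sum_l\lambda_l\Delta(W_l)-C(1-\lambda_1)\Omega. \tag{13}$$

In particular, $\Delta(\bar Q^i)\ge-C\gamma\Omega$. The difference $\Phi^a_{R^i}-\Phi^a_{\bar Q^i}$ is $O(\gamma\varepsilon^2)$ on the grid and has slopes $O(\omega)$ on $I$. The two means differ by at most $\gamma\varepsilon^2$. Hence $M_a(R^i)=M_a(\bar Q^i)+O(\gamma\varepsilon\omega)$ for $i=1,2$. Since $R^3\in\mathscr F$, we obtain

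$$\Delta(R^i)\ge-C\gamma\Omega,\qquad i=1,2,3. \tag{14}$$

*Step 3: a direction into the cone.* Let $\xi_0<1$ be a small constant. If $\xi>\xi_0$, put $R^4=P$.

Otherwise $v$ is attained by some $W=R^i$. Put $\tau_\pm=\int|y|^q\,\mathrm d(W-P)_\pm$. By (11),

$$\Delta(W)=\Delta(P)+\tau_--\tau_++O(\xi v),\qquad v=\tau_++\tau_-+O(\xi v).$$

Since $\Omega\le C\xi v$, these relations and (14) give $\Delta(P)+\tau_-\ge v/2-C\xi v$. Let $R^4$ be the normalization of the measure $\min(P,W)$, whose mass is $1-O(\sqrt r)$. It also satisfies (11), so for small $\xi_0$,

$$\Delta(R^4)=\Delta(P)+\tau_-+O(\xi v)\ge v/4.$$

Let $h$ be the density with respect to $P$ of the absolutely continuous part of $W$, and let $h'=\min(h,1)$. Then

$$\mathrm{KL}(P\|R^4)\le E_P[h'-1-\log h']\le E_P[h-1-\log h]\le\mathrm{KL}(P\|W).$$

Thus $R^4\in\mathscr F$ and $\mu(R^4)\in I$. Since $\int(1+|y|^q)\,\mathrm d|R^4-P|\le Cv$, it is regular.

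*Step 4: the new pair.* Put

$$\tilde Q^1=(1-2\gamma)R^1+\gamma P+\gamma R^4,\qquad\tilde Q^2=(1-2\gamma-A\gamma)R^2+\gamma P+\gamma R^4+A\gamma R^3.$$

Their means differ by more than $2\varepsilon+(A-C)\gamma\varepsilon$. Fix $A$ so that this is at least $2\varepsilon+2\gamma\varepsilon$. Convexity gives $\mathrm{KL}(P\|\tilde Q^i)\le(1+C\gamma)r$, and (13) and (14) give

$$\Delta(\tilde Q^i)\ge\gamma\Delta(R^4)-C\gamma\Omega.$$

If $\xi\le\xi_0$, the right side is at least $\gamma v(1/4-C\xi_0)$. Fix $\xi_0$ to make this nonnegative, which finishes that case.

If $\xi>\xi_0$, then $\varepsilon\le v\le C\sqrt r$. Let $J=[-\delta,\delta]$. From (12) and $P(J)\le\tilde Q^i(J)+C\sqrt r$,

$$\Delta(\tilde Q^i)\ge-C\gamma\varepsilon\,\tilde Q^i(J)-C\gamma r/\delta.$$

Apply Lemma 8b) with $b=B(\tilde Q^i)\asymp1$, $t=C\gamma\varepsilon$ and $u=C\gamma r/\delta$. For a small constant $\delta$, this moves $\tilde Q^i$ into $\mathscr F$ and changes its mean by at most $C\gamma\varepsilon\delta\le\gamma\varepsilon$. It adds $O(\gamma r)$ to the divergence, and the result dominates $\gamma P/2$. □

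### 4.3 Uniform Optimality

**Theorem 4.** *For every $1\le p<q<\infty$ and $\kappa>1$, the algorithm of Theorem 1 satisfies*

$$\lim_{\alpha\to0}\ \sup_{P\in\mathscr F,\ \varepsilon>0}\ \frac{E_PN}{\operatorname{opt}(P,\varepsilon,\alpha)}=1.$$

*Both numerator and denominator equal $(1+o(1))\log(1/\alpha)/D(P,\varepsilon)$, uniformly in $P$ and $\varepsilon$.*

*Proof.* Take any sequence $(P_l,\varepsilon_l,\alpha_l)$ with $P_l\in\mathscr F$ and $\alpha_l\to0$. Write $D_l=D(P_l,\varepsilon_l)$ and $L_l=\log(1/\alpha_l)$. It suffices to find a subsequence along which the following hold for every $\gamma'>0$:

i) for some fixed $c>0$, there is eventually a $c$-dominating $(1+\gamma')D_l$-pair for $(P_l,\varepsilon_l)$;

ii) $\operatorname{Prob}[N>(1+\gamma')L_l/D_l]\to0$.

Indeed, $D_l$ is bounded by (8), so i) and (9) give $\liminf\operatorname{opt}\cdot D_l/L_l\ge1$. The variables $ND_l/L_l$ are uniformly integrable by (7) and (8), so ii) gives $\limsup E[N]D_l/L_l\le1$.

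By affine invariance, assume that $\mu(P_l)=0$ and $\max(M_p(P_l)^{1/p},\varepsilon_l)=1$. Pass to a subsequence with $\varepsilon_l\to\varepsilon$ and $P_l\to P$ weakly. The $q$th moments are bounded, so the $p$th moments converge and $P\in\mathscr F$.

*The case $\varepsilon>0$.* Lemma 10 gives $D_l\to D(P,\varepsilon)$ and i).

Fix $0<r<D(P,\varepsilon)$ and $\gamma>0$, and take the first $j$ with $t_j\ge(1+\gamma)L_l/r$. By (5), eventually every $Q\in\mathscr R_j$ has $\mathrm{KL}(\hat P_{n_j}\|Q)\le r$. Also $\hat P_{n_j}\to P$ weakly in probability. So Lemma 10a) gives $D(\hat P_{n_j},\varepsilon_l)>r$ with probability tending to one, and on that event $N\le n_j$. Since $\eta\to0$, we have $n_j\sim(1+\gamma)L_l/r$, which proves ii).

*The case $\varepsilon=0$.* Eventually $M_p(P_l)=1$, so Section 4.2 applies. Fix a small $\gamma$. By (10) and the convexity of $\mathscr K(r)$, any $r$-pair with $r=(1+\gamma)D_l$ meets the hypotheses of Proposition 3. This proves i).

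For ii), put $r=D_l/(1+2C_*\gamma)$ and take the first $j$ with $t_j\ge(1+\gamma)L_l/r$. In the notation of Section 3.2, $z\asymp L_l$ and $T\to\infty$. Hence $\mathcal E_j$ has probability tending to one, and the right side of (5) tends to zero.

On $\mathcal E_j$, inequality (6) eventually gives $\mathrm{KL}(\hat P_{n_j}\|Q)\le r$ for all $Q\in\mathscr R_j$. By (10) for the twin, these $Q$ obey the bounds on $\mu$ and $B$ in Proposition 3, with $C_0$ independent of $\gamma$ and $C_*$. By Lemma 11, with probability tending to one they all satisfy $(1-\gamma)E_QZ\in\mathscr K(r)$.

If two of their means differed by more than $2\varepsilon_l$, Proposition 3 would give $D_l\le(1+C_*\gamma)r<D_l$. Therefore $N\le n_j$, which proves ii). □

## 5 Questions

The results above leave several matters open.

- How fast does the ratio in Theorem 4 approach one? The proof gives no rate, and the thresholds have not been tuned for moderate $\alpha$.
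- Cost here counts only function values. How quickly can the nonconvex stopping test be evaluated?
- Do the results extend to $q=\infty$, or to a relative error criterion?

## 6 Appendix of Auxiliary Results

Let $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Then $H^2\le\mathrm{KL}$, and $|P(J)-Q(J)|\le H$ for every event $J$. The triangle and Cauchy–Schwarz inequalities give

$$\left|\sqrt{E_Qg^2}-\sqrt{E_Pg^2}\right|\le H\sup|g|,\qquad|E_Qg-E_Pg|\le H\left(\sqrt{E_Pg^2}+\sqrt{E_Qg^2}\right). \tag{15}$$

The first lemma bounds the empirical likelihood ratio independently of $n$. Duality and mixtures are used for this statistic by Agrawal et al. (2021). For one constraint on nonnegative data, Ming et al. (2026) give a sharper bound. The following crude form is enough here.

**Lemma 5.** *Let $Z:\mathbb R\to\mathbb R^d$ have $E_PZ=0$. Let $\ell_n$ be the infimum of $n\mathrm{KL}(\hat P_n\|Q)$ over finitely supported $Q$ with $E_QZ=0$. For $0<\eta\le1/12$ and $\beta>0$,*

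$$\operatorname{Prob}[\ell_n\ge\beta]\le\eta^{-2d}e^{-(1-6\eta)\beta}.$$

*Proof.* After discarding a null set and reducing $d$, assume that no nonzero linear form in $Z$ vanishes almost surely. The case $d=0$ is trivial. Every nonzero form now takes both signs with positive probability. So $0$ is interior to the convex hull of the range of $Z$, and $\Lambda=\{\lambda:1+\lambda\cdot Z\ge0\text{ a.s.}\}$ is compact and convex. Let

$$\ell(\lambda)=\sum_{i=1}^n\log(1+\lambda\cdot Z(Y_i)),$$

and let $\ell^*=\ell(\lambda^*)\ge0$ be its maximum on $\Lambda$.

We first show that $\ell_n\le\ell^*$. Let $F(z_0,z)$ be the infimum of $-\sum_i\log(nw_i)$ over $w_i>0$ and finitely supported measures $\nu\ge0$, subject to $\sum_iw_i\delta_{Y_i}+\nu$ having mass $z_0$ and $Z$-integral $z$. Then $\ell_n\le F(1,0)$.

The convex function $F$ is finite near $(1,0)$, so it has a subgradient $-n(\lambda_0,\lambda)$ there. With $h=\lambda_0+\lambda\cdot Z$, all $w$ and $\nu$ satisfy

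$$F(1,0)\le-\sum_i\log(nw_i)+n\sum_iw_ih(Y_i)+n\int h\,\mathrm d\nu-n\lambda_0.$$

This forces $h\ge0$ and $h(Y_i)>0$, and hence $\lambda_0>0$. Taking $\nu=0$ and $w_i=1/(nh(Y_i))$ gives

$$\ell_n\le\ell(\lambda/\lambda_0)+n(\log\lambda_0+1-\lambda_0)\le\ell^*.$$

To bound $\ell^*$, assume that $\Lambda\ne\{0\}$ and integrate with Lebesgue measure on its span. The function $\chi(\lambda)=1-E_P\sqrt{1+\lambda\cdot Z}$ is convex and vanishes at $0$. Put $V=\int_\Lambda e^{-n\chi}$. For $0<a\le1$ we have $a\chi(\lambda)\ge\chi(a\lambda)$, so

$$\int_\Lambda e^{-an\chi}\le a^{-d}V.$$

Let $t=1-\eta$, let $\pi$ have density $e^{-n\chi}/V$ on $\Lambda$, and put

$$I=V^{-1}\int_\Lambda e^{t\ell},\qquad J=\int e^{-\ell(\lambda/2)/4}\,\mathrm d\pi(\lambda).$$

For $h=1+\lambda\cdot Z$, convexity in the exponent gives $E_Ph^t\le1-2\eta\chi$. Also

$$E_P\frac2{1+h}=1+E_P\frac{(h-1)^2}{2(1+h)}\le1+2\chi.$$

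Hence $EI\le(2\eta)^{-d}$ and $EJ\le V^{-1}\int_\Lambda e^{-n\chi/2}\le2^d$.

Restrict the integral in $I$ to $t\lambda^*+(\eta/2)\Lambda$. Concavity of $\ell$ and Jensen's inequality give

$$I\ge(\eta/2)^de^{t^2\ell^*}\int e^{t\eta\ell(\lambda/2)}\,\mathrm d\pi\ge(\eta/2)^de^{t^2\ell^*}J^{-s},\qquad s=4t\eta.$$

By Hölder's inequality,

$$Ee^{t^2\ell^*/(1+s)}\le(\eta^{-2d})^{1/(1+s)}(2^d)^{s/(1+s)}\le\eta^{-2d}.$$

Since $t^2/(1+s)\ge1-6\eta$, Markov's inequality finishes the proof. □

Let $P\in\mathscr F$ be nondegenerate, $B=B(P)$ and $x_0=2^{-1/(q-p)}B$. The region $|Y-\mu|\le x_0$ contributes at most $x_0^{q-p}M_p=B^q/(2\kappa)$ to $M_q$. Thus $\Psi_P(x_0)\ge1/\kappa$, and (4) gives

$$\Psi_P(x)\le r\le1/\kappa\quad\Longrightarrow\quad B(P)\le2^{1/(q-p)}(\kappa r)^{1/q_+}x. \tag{16}$$

For a point mass this is trivial. Below, $\theta=q/p$.

**Lemma 6.** *There are $c_1\le1\le C_1$, depending only on $p$ and $q$, with the following property. If $P,Q\in\mathscr F$, $H^2(P,Q)\le r\le c_1/\kappa$ and $\Psi_P(x)\le r$, then*

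$$B(Q)\le8B(P),\qquad|\mu(Q)-\mu(P)|\le18rx,\qquad\Psi_Q(x)\le C_1r.$$

*Proof.* Take $\mu(P)=0$ and $x=1$. Write $m=\mu(Q)$, $B=B(P)$ and $v=(E_Q|Y|^p)^{1/p}$. By (16), a small $c_1$ makes $B$ as small as needed.

We have $|m|\le v$, $M_p(Q)^{1/p}\le2v$ and $E_Q|Y|^q\le(3Kv)^q$. If $v>0$, take $t=C\kappa^{1/p}v$ with $C$ large. Then

$$E_Q\min(|Y|,t)^p\ge v^p-t^{p-q}(3Kv)^q\ge v^p/2.$$

By (15), $M_p(P)^{1/2}\ge(v^p/2)^{1/2}-(t^pr)^{1/2}\ge v^{p/2}/2$. Hence $B(Q)\le8B$ and $E_Q|Y|^q\le(12B)^q$, and these bounds also hold when $v=0$.

Put $S=E_Q(|Y|^q-1)_+$. Truncate each of $y$, $|y|^p$ and $|y|^q$ to $[-1,1]$. By (15), the expectations of each truncated function under $P$ and $Q$ differ by at most $3r$. The parts removed have absolute expectation at most $r$ under $P$ and at most $S$ under $Q$. Therefore

$$|m|\le4r+S,\qquad E_Q|Y|^p\le M_p(P)+4r+S,\qquad E_Q|Y|^q\ge M_q(P)-4r+S.$$

Convexity and $B(Q)\le1$ give

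$$M_p(Q)\le E_Q|Y|^p+p|m|,\qquad M_q(Q)\ge E_Q|Y|^q-q(12B)^{q-1}|m|,$$

$$(B(Q)^q-B^q)/\kappa\le\theta B(Q)^{q-p}(M_p(Q)-M_p(P)).$$

Combining these inequalities,

$$\Delta(Q)+S\le5r+C(B^{q-p}+B^{q-1})(4r+S)\le7r+S/2.$$

So $\Delta(Q)\le7r$, $S\le14r$ and $|m|\le18r$. Finally, $E_Q\psi(Y)\le4r+S$ by (15), and $\psi(y-m)\le2^{q_+}(\psi(y)+\psi(m))$. This gives $\Psi_Q(1)\le C_1r$. □

**Corollary 7.** *Let $\zeta=1/(q_--1)$ and $P,Q\in\mathscr F$, and abbreviate $T_P=T(P,\varepsilon)$ and $H=H(P,Q)$. There are $c_2\le c_1$ and $C$, depending only on $p$ and $q$, such that:*

*a) if $H^2\le c_2/T_P$, then $|\mu(Q)-\mu(P)|\le\varepsilon$;*

*b) if $H^2\le c_1/\kappa$, then $\max(T_Q/T_P,\,T_P/T_Q)\le C(1+H^2T_P)^\zeta$.*

*Proof.* For a), apply Lemma 6 with $r=c_2/T_P$ and $x=c_2^{-1/q_-}T_P\varepsilon$. The resulting bound is $18c_2^{1-1/q_-}\varepsilon$.

For b), let $t=T_P/c_1$, and apply the lemma with $r=\max(H^2,1/t)$ and $x=t\varepsilon$. Then (4) gives $T_Q\le t(C_1rt)^\zeta$. If $T_Q<T_P$, exchange $P$ and $Q$ to bound the other ratio. □

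The next lemma moves distributions into the cone. For $b>0$, define

$$G_b(y)=\theta b^{q-p}|y|^p-|y|^q-(\theta-1)b^q/\kappa.$$

The convex function $M\mapsto\kappa^{\theta-1}M^\theta$ lies above its tangent at $b^p/\kappa$. Therefore

$$\Delta(Q)\ge E_QG_b(Y-\mu(Q)),\qquad\text{with equality for }b=B(Q). \tag{17}$$

Also $|G_b'(y)|\le2q(b+|y|)^{q-1}$ for $y\ne0$. So if a measure $\nu$ has mass at most $2$ and $\int|y|^q\,\mathrm d\nu\le(4b)^q$, then

$$\int|G_b(y-m)-G_b(y)|\,\mathrm d\nu\le C_{p,q}|m|b^{q-1}\qquad\text{for }|m|\le2b. \tag{18}$$

**Lemma 8.** *Let $Q$ have mean $m$ and finite $q$th moment. Let $P\in\mathscr F$, $b>0$ and $u\ge0$.*

*a) Suppose that $E_QG_b(Y-m)\ge-ub^q$, and put $s=u/((\theta-1)(1-1/\kappa))$. Then some $Q'\in\mathscr F$ has mean $m$ and $Q'\ge Q/(1+s)$. In particular, $\mathrm{KL}(P\|Q')\le\mathrm{KL}(P\|Q)+s$.*

*b) There are $\delta_*$ and $C$, depending only on the cone, with the following property. Let $0\le t\le1/2$, $\delta\le\delta_*$ and $J\subseteq[m-\delta b,m+\delta b]$. Suppose that $M_q(Q)\le(4b)^q$ and*

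$$E_QG_b(Y-m)\ge-(u+\delta_*tQ(J))b^q.$$

*Then some $Q'\in\mathscr F$ has $|\mu(Q')-m|\le2t\delta b$, $Q'\ge(1-t)Q/(1+Cu)$ and*

$$\mathrm{KL}(P\|Q')\le\mathrm{KL}(P\|Q)+t\sqrt{\mathrm{KL}(P\|Q)}+t^2+Cu.$$

*c) If $Q\in\mathscr F$ is nondegenerate and $\gamma>0$, then some $Q'\ge(1-\gamma)Q$ has $\Delta(Q')>0$. Its mean can be taken strictly above or strictly below $m$.*

*d) If $Q\in\mathscr F$ is nondegenerate and $Q(\{0\})>e^{-r}$, then the members $Q'$ of $\mathscr F$ with $\mathrm{KL}(P\|Q')\le r$ have means unbounded in both directions.*

*Proof.* a) Add mass $s/2$ at each of $m\pm b$ and normalize. Then use (17) and $G_b(\pm b)=(\theta-1)(1-1/\kappa)b^q$.

b) Replace $Q$ by $(1-t1_J)Q$. The normalized mean moves by at most $2t\delta bQ(J)$. For small $\delta_*$, we have $G_b(y-m)\le-(\theta-1)b^q/(2\kappa)$ on $J$. By (18), the integral of $G_b$, centered at the new mean, therefore increases by at least

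$$tQ(J)b^q\left(\frac{\theta-1}{2\kappa}-2C_{p,q}\delta\right)\ge\delta_*tQ(J)b^q.$$

After normalization, the divergence has increased by

$$-P(J)\log(1-t)+\log(1-tQ(J))\le t|P(J)-Q(J)|+t^2.$$

Now apply a) with $2u$.

c) Add a small mass at each of $m\pm B(Q)$, as in a), to make $\Delta$ positive. Then add a much smaller atom on the desired side of $m$.

d) By c), assume that $\Delta(Q)>0$ and $m\ne0$. Replace the atom at $0$ by the same mass distributed as $Y/s$, where $Y\sim P$. For large $|s|$ the result lies in $\mathscr F$ and has mean near $m$. Dilating it by $s$ gives a member of $\mathscr F$ that dominates $e^{-r}P$. Let $s\to\pm\infty$. □

The next construction either thins a tail or tilts the center. That division of cases is due to Dang et al. (2023). The additional requirement here is to stay inside the cone, even when $P$ is on its boundary.

**Lemma 9.** *For all $P\in\mathscr F$ and $\varepsilon>0$, some $Q\in\mathscr F$ has $|\mu(Q)-\mu(P)|>2\varepsilon$ and $\mathrm{KL}(P\|Q)\le C/T(P,\varepsilon)$. The constant has the dependence stated for $c$ in Theorem 2.*

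*Proof.* We claim that if $0<r=\Psi_P(x)\le c/\kappa$, then some $Q\in\mathscr F$ satisfies

$$\mathrm{KL}(P\|Q)\le Cr,\qquad|\mu(Q)-\mu(P)|\ge rx/128. \tag{19}$$

To deduce the lemma, fix $s$ with $s^{q_--1}>256$ and take $x=T\varepsilon/s$. If $T>\kappa$, then $\Psi_P(T\varepsilon)=1/T$, so $s^{q_-}\le rT\le s^{q_+}$. Thus (19) suffices when $T\ge s^{q_+}\kappa/c$. Otherwise apply Lemma 8d) with $r=1/(\kappa-1)$ to the distribution with mass $1/(2\kappa)$ at each of $\pm1$ and the rest at $0$.

To prove the claim, take $\mu(P)=0$ and $x=1$, and write $B=B(P)$ and $G=G_B$. Let $\lambda$ be a large constant depending on $p$ and $q$. By (16), we may assume that $\lambda B\le1$. Unmarked expectations are under $P$.

*Case 1: $E[Y^2;|Y|\le\lambda B]\le r/2$.* After a reflection, $\Delta(P)+E[\psi(Y);Y<-\lambda B]\ge r/4$. Put

$$h(y)=\tfrac12\min(|y|,1)1_{\{y<-\lambda B\}},\qquad\Gamma=\Delta(P)+\tfrac12E[h|Y|^q],\qquad\nu=(1-h)P+\tfrac\Gamma4\delta_1.$$

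Then $\Gamma\le\min(r,B^q)$, and the mass of $\nu$ lies in $[1/2,2]$. Let $Q$ be its normalization and $m=\mu(Q)$. Since $-\log(1-h)\le h+h^2$, we have $\mathrm{KL}(P\|Q)\le Eh^2+\Gamma/4\le r$.

On $y<-\lambda B$ we have $h(y)(|y|+|y|^q)\ge\psi(y)/2$. Hence

$$m\ge\tfrac12\left(E[h|Y|]+\Gamma/4\right)\ge r/128.$$

Also $m\le2E[h|Y|]+\Gamma/2\le\min(2B,\,5\Gamma(\lambda B)^{1-q})$. For large $\lambda$, $G(y)\le-|y|^q/2$ when $|y|\ge\lambda B$, and $G(1)\ge-1$. So $\int G\,\mathrm d\nu\ge3\Gamma/4$. By (18), centering at $m$ loses at most $C\lambda^{1-q}\Gamma\le\Gamma/2$. Thus $Q\in\mathscr F$ by (17).

*Case 2: $E[Y^2;|Y|\le\lambda B]>r/2$.* Then $r\le2\lambda^2B^2$. Let $\bar y$ be $y$ truncated to $[-\lambda B,\lambda B]$, and put

$$g(y)=(\bar y-E\bar Y)/4,\qquad Q_\pm=(1\pm g)P.$$

These distributions have $\mathrm{KL}(P\|Q_\pm)\le Eg^2\le r$. Their means are $\pm m$, where $r/8\le m\le r/4$, $m\le B$ and $m^2\le CrB^2$. Since $|g|\le\lambda B/2$, (18) gives

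$$\tfrac12\sum_\pm E_{Q_\pm}G(Y\mp m)\ge\Delta(P)+\tfrac12E[G(Y+m)+G(Y-m)-2G(Y)]-CrB^q. \tag{20}$$

If $q\ge2$, the second difference in (20) is at least $-Cm^2(|Y|+m)^{q-2}$. If $1<p<q<2$, then $G'$ is absolutely continuous and $G''\ge-CB^{q-2}$. In both cases the right side of (20) is at least $-CrB^q$. Lemma 8a), applied to one of $Q_\pm$, gives (19).

There remains $p=1<q<2$, where constants may depend on $\kappa$. Let $J=[-\delta_*B/2,\delta_*B/2]$. For small $c$ we have $m\le\delta_*B/4$. The second difference of $|y|^q$ is at most $2m^q$ on $J$, and at most $Cm^2B^{q-2}$ elsewhere. So for one choice of sign,

$$E_{Q_\pm}G(Y\mp m)\ge-CrB^q-2m^qQ_\pm(J).$$

Apply Lemma 8b) with $t=2(m/B)^q/\delta_*\le C\sqrt r$. The divergence remains $O(r)$, and the mean moves by at most $4m(m/B)^{q-1}\le m/2$. This gives (19). □

**Lemma 10.** *Let distributions $P_l$ converge weakly to $P\in\mathscr F$, and let $\varepsilon_l\to\varepsilon>0$.*

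*a) $\liminf D(P_l,\varepsilon_l)\ge D(P,\varepsilon)$.*

*b) Suppose that $\sup_lE_{P_l}|Y|^q<\infty$ and $r>D(P,\varepsilon)$. Then for some $c>0$ and all large $l$, $(P_l,\varepsilon_l)$ has a $c$-dominating $r$-pair.*

*Proof.* a) Suppose that $Q_l^1,Q_l^2$ are $r$-pairs for $(P_l,\varepsilon_l)$ along a subsequence. We show that $D(P,\varepsilon)\le r$. Tightness of the $P_l$ and the divergence bound give a compact interval whose $Q_l^i$-probability is bounded below.

If both sequences $M_p(Q_l^i)$ are bounded, then so are the means and the $q$th moments. Along a further subsequence there are weak limits $Q^i\in\mathscr F$, and the means and $p$th moments converge. Joint lower semicontinuity of the divergence gives $\mathrm{KL}(P\|Q^i)\le r$. The limiting means differ by at least $2\varepsilon$. Since $P\ll Q^i$, at least one limit is nondegenerate, and Lemma 8c) makes the gap strict at arbitrarily small cost.

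Otherwise $M_p(Q_l^i)\to\infty$ along a subsequence, for some $i$. Divide the variable by $M_p(Q_l^i)^{1/p}$. The rescaled $P_l$ converge to the point mass at $0$. The same compactness argument gives $Q\in\mathscr F$ with $M_p(Q)=1$ and $Q(\{0\})\ge e^{-r}$. Now use Lemma 8d).

b) Take an $r'$-pair for $(P,\varepsilon)$ with $r'<r$. If one member is a point mass, it equals $P$ and can be replaced by the reflection of the other about that point. By Lemma 8c), we may therefore assume that both members have $\Delta>0$.

Write either member as $Q=h_0P+\nu$, with $\nu$ singular to $P$. For $s>0$, choose a continuous, compactly supported $h\ge0$ with $E_P[|h-h_0|(1+|Y|^q)]\le s^2$. Let $Q_l$ be the normalization of $(h+s)P_l+\nu$.

As $l\to\infty$ and then $s\to0$, the normalizing constant approaches $1$, and $\mu(Q_l)$ and $\Delta(Q_l)$ approach $\mu(Q)$ and $\Delta(Q)$. Moreover,

$$-E_{P_l}\log(h+s)\to-E_P\log(h+s)\le-E_P\log(h_0+s)+s\le\mathrm{KL}(P\|Q)+s.$$

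A small fixed $s$ gives the claim with $c=s/2$. □

The last lemma uses the one-dimensional duality found in Honda and Takemura (2015). The direction needed is rederived in the proof.

**Lemma 11.** *Fix $d$ and $\gamma\in(0,1)$. Let $Z:\mathbb R\to\mathbb R^d$ have $E_PZ=0$, and let $\mathscr K(r)$ be the closure of $\{E_QZ:\mathrm{KL}(P\|Q)\le r\}$. Consider the event that $(1-\gamma)E_QZ\in\mathscr K(r)$ for every finitely supported $Q$ with $\mathrm{KL}(\hat P_n\|Q)\le r$. Its probability tends to one as $r\to0$ and $nr\to\infty$, uniformly in $P$ and $Z$.*

*Proof.* Constants depend only on $d$ and $\gamma$. Consider any linear form $\phi=\lambda\cdot Z$ such that $E_Q\phi\le r$ whenever $\mathrm{KL}(P\|Q)\le r$ and $Z$ is $Q$-integrable. By separation, it suffices to show that, with probability tending to one, all such forms satisfy $E_Q\phi\le(1+\gamma)r$ for all $Q$ in the statement.

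Mass $1-e^{-r}$ can be placed anywhere, so $s_0=\sup\phi$ is finite, and $s_0\ge0$. For $s>s_0$, put

$$g(s)=\exp(E_P\log(s-\phi)-r).$$

The measure $g(s)(s-\phi)^{-1}P$ has a mass $m(s)$ that is continuous and tends to $e^{-r}$ as $s\to\infty$. When $m(s)\le1$, complete it to a distribution by an atom where $\phi$ is nearly $s_0$. The divergence is at most $r$, so

$$s-g(s)-(1-m(s))(s-s_0)\le r.$$

Either $m(s)=1$ for some $s$, or we may let $s\downarrow s_0$. In both cases $\inf_s(s-g(s))\le r$.

Geometric means are superadditive, so increasing $s$ by $\gamma/3$ increases $s-g(s)$ by at most $\gamma r/3$. Hence some $s\ge s_0+\gamma/3$ has

$$s-g(s)\le(1+2\gamma/3)r.$$

Jensen's inequality gives $g(s)\le se^{-r}$, so $s\le4$ for small $r$. The form $u=-\phi/s$ therefore satisfies $1+u\ge\gamma/12$ and $E_P[u-\log(1+u)]\le Cr$. It follows that $u$ lies in the set $\mathscr U$ of linear forms with

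$$1+u\ge\gamma/12\ \text{ a.s.},\qquad E_P\min(u^2,|u|)\le Cr.$$

Let $\Xi=\sup_{u\in\mathscr U}|(E_{\hat P_n}-E_P)\log(1+u)|$. If $\mathrm{KL}(\hat P_n\|Q)\le r$, Jensen's inequality gives

$$E_Q\phi\le s-\exp(E_{\hat P_n}\log(s-\phi)-r)\le(1+2\gamma/3)r+4\Xi.$$

It remains to show that $E\Xi=o(r)$.

Modulo null functions, $\mathscr U$ is a compact subset of a space of dimension at most $d$. Choose a basis $u_1,\ldots,u_{d'}\in\mathscr U$ of its span with maximal absolute determinant. By Cramer's rule, every $u\in\mathscr U$ has coefficients in $[-1,1]$. Thus $|u|\le U:=\sum_l|u_l|$, and $E_P\min(U^2,U)\le Cr$.

Let $M\ge3$. On $\{U>M\}$ we have $|\log(1+u)|\le CU(\log M)/M$. This region contributes at most $Cr(\log M)/M$ to $E\Xi$.

For the remaining region, use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If $\varphi$ is $A$-Lipschitz with $\varphi(0)=0$, and the $e_i$ are independent random signs, these give

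$$E\sup_u|(E_{\hat P_n}-E_P)\varphi(u)|\le4A\,E\sup_u\Big|\frac1n\sum_ie_iu(Y_i)\Big|.$$

Apply this to the functions $u1_{\{U\le M\}}$, with $\varphi(u)=\log(1+u)$ and $A=12/\gamma$. Expanding in the basis bounds the right side by $C\sqrt{Mr/n}$. Therefore

$$\frac{E\Xi}{r}\le C\left(\frac{\log M}M+\sqrt{\frac M{nr}}\right),$$

which tends to zero for $M=\sqrt{nr}$. □

## References

Agrawal S, Juneja S, Glynn P (2020) Optimal δ-correct best-arm selection for heavy-tailed distributions. In: Algorithmic Learning Theory, PMLR 117

Agrawal S, Koolen WM, Juneja S (2021) Optimal best-arm identification methods for tail-risk measures. In: Advances in Neural Information Processing Systems 34. arXiv:2008.07606

Dang T, Lee JCH, Song M, Valiant P (2023) Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond 1+α moments. arXiv:2311.12784

Deep V, Bassamboo A, Juneja S (2025) Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126

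Hickernell FJ, Jiang L, Liu Y, Owen AB (manuscript) Monte Carlo algorithms where the integrand size is unknown

Hickernell FJ, Jiang L, Liu Y, Owen AB (2013) Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2012. Springer, Berlin, pp 105–128. arXiv:1208.4318

Hoeffding W (1960) Lower bounds for the expected sample size and the average risk of a sequential procedure. Ann Math Statist 31:352–368

Honda J, Takemura A (2015) Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. J Mach Learn Res 16:3721–3756

Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complexity 53:40–67. arXiv:1805.08637

Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Springer, Berlin

Ming J, Ramdas A, Shen Y, Wang R, Waudby-Smith I (2026) Combining e-values using demi-supermartingales. arXiv:2603.10329

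Owen AB (1988) Empirical likelihood ratio confidence intervals for a single functional. Biometrika 75:237–249

Wald A (1945) Sequential tests of statistical hypotheses. Ann Math Statist 16:117–186
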